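\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{When is Any Finite-Memory Method Optimal?\\
A Rigidity Theorem for Momentum Extragradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The momentum extragradient method attains the optimal first-order convergence rate on three special shapes of the game Jacobian spectrum. We determine the spectra on which this rate is attained by \emph{any} method with finite memory, any number of extrapolation steps, and constant, periodic or convergent coefficients. When an optimal method exists, there is a canonical one, and extrapolation cannot reduce its memory. If the spectrum is not the closure of its interior, it must be a polynomial preimage of a segment or of circular arcs, and two stored points suffice. If its boundary contains a single line segment, then either momentum extragradient with a suitable number of extrapolations is optimal, or no finite-memory method is. The second alternative holds for every filled polygon, every off-center cross, and the spectrum of strongly monotone Lipschitz games. We also list all unions of segments that admit an optimal method. With two calls per iteration, these are the three known shapes and a diagonal cross, which requires negative momentum.
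\end{abstract}

\section{Introduction}

Near a stationary point of a differentiable game, the speed of a first-order method is decided by the eigenvalues of the game Jacobian. If these are known to lie in a compact set $\cS\subset\C$, the best possible asymptotic rate is a number $\rho^\star$ given by the Green function of $\cS$ \citep{env85,azizian20}. Methods that reach $\rho^\star$ exist for general $\cS$, but they use a growing history or a schedule of coefficients that never settles.

Most methods used for games are much simpler. They keep a few vectors and repeat one update, or a short cycle of updates. Some are nevertheless exactly optimal: the gradient method on discs, the gradient method with momentum (GDM) on segments and ellipses \citep{nv83}, and GDM with cyclical step sizes on certain unions of intervals \citep{goujaud22}. \citet{kim24} started from the momentum extragradient method (MEG) and asked which spectra make it optimal. They found three: two real intervals of equal length, a centered cross, and two conjugate vertical segments.

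These shapes are special. If the bar of the cross is moved, or one interval is stretched, the analysis no longer applies. One might expect a further momentum term, an optimistic correction or a few more extrapolations to restore optimality, so that richer methods would cover more and more of the usual spectrum models.

We show that this expectation is wrong, by asking the question of \citet{kim24} for \emph{all finite-memory methods at once}. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A criterion and a canonical method.} We give a necessary and sufficient condition for $\cS$ to admit an optimal finite-memory method. When it holds, there are integers $n_\cS,q_\cS$ such that $n$ stored points and $q$ calls per iteration suffice exactly when $n\ge n_\cS$ and $q_\cS$ divides $q$. The optimal characteristic polynomial is unique up to factors that do not depend on the game (Theorem~\ref{thm:canonical}).
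\item \textbf{One momentum term, or no optimal method.} If $\cS$ has a lower-dimensional part and admits an optimal method, then $n_\cS=2$ and $\cS$ belongs to one of two explicit families (Theorem~\ref{thm:thin}).
\item \textbf{Universality of MEG.} If $\partial\cS$ contains a segment, the only candidate is MEG with $q$ calls (Theorem~\ref{thm:edge}). This gives a complete list for polygonal spectra (Theorem~\ref{thm:polygonal}).
\item \textbf{Robustness.} For stationary methods, free parallel calls add nothing to that list (Theorem~\ref{thm:parallel}). When no method of a given size is optimal, the loss persists as a constant factor in the ill-conditioned limit (Theorem~\ref{thm:gap}).
\end{itemize}

\section{Problem Setup and Related Work}

We seek the zero $w^\star\in\R^d$ of an affine vector field $v(w)=A(w-w^\star)$ with $\mathrm{Sp}(A)\subset\cS$. Throughout, a \emph{spectrum} $\cS$ is a nonempty compact subset of $\C\setminus\{0\}$ that is symmetric about the real axis, has connected complement $\Omega$, and has no one-point component.\footnote{By the maximum principle, filling a hole that does not contain the origin changes no rate.} Its Green function $g$ is continuous on $\C$, zero on $\cS$, positive and harmonic on $\Omega$, and equal to $\log|\lambda|+O(1)$ at infinity \citep{ransford95}.

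\begin{definition}[Finite-memory method]\label{def:method}
An $(n,q)$-method stores points $x^1,\dots,x^n$, all initialized at $w_0$. One iteration makes $q$ calls and then updates the stored points simultaneously:
\begin{equation}\label{eq:method}
u_k=\sum_j\mathsf C_{kj}x^j+\sum_{l<k}\mathsf D_{kl}\,v(u_l)\quad(1\le k\le q),
\qquad
x^i\leftarrow\sum_j\mathsf A_{ij}x^j+\sum_k\mathsf B_{ik}\,v(u_k).
\end{equation}
The coefficients are real and are chosen knowing only $\cS$. The rows of $\mathsf A$ and $\mathsf C$ sum to one. The coefficients may depend on the iteration $t$, provided they converge as $t\to\infty$. The method is \textbf{stationary} if they are eventually constant.
\end{definition}

A stored gradient or velocity $y$ is represented by the point $x^1+y$. A periodic or asymptotically periodic schedule is covered by treating one period as one iteration. Only points carried between iterations count as memory. The definition includes the extragradient, optimistic, heavy ball, Nesterov and Chebyshev methods and their cyclical variants.

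One iteration multiplies the errors $x^i-w^\star$ by $M_t(A)$, where $M_t(\lambda)=\mathsf A+\lambda\mathsf B(I-\lambda\mathsf D)^{-1}\mathsf C$. The vector of residual polynomials $P_t=M_t\cdots M_1\mathbf 1$ has degree at most $qt$, and $P_t(0)=\mathbf 1$. The asymptotic rate per call is
\begin{equation}\label{eq:rate}
\rho=\limsup_{t\to\infty}\Big(\max_{\lambda\in\cS}\|P_t(\lambda)\|\Big)^{1/(qt)}
\ \ge\ \rho^\star:=e^{-g(0)}.
\end{equation}
The lower bound follows from the Bernstein--Walsh inequality $|f(\lambda)|\le e^{g(\lambda)\deg f}\max_\cS|f|$ for polynomials $f$. The number $\rho^\star$ is the best rate among all first-order methods \citep{env85,azizian20}. We call a method \emph{optimal} if $\rho=\rho^\star$, and we call $\cS$ \emph{attainable} if some finite-memory method is optimal on it.

Our main example is MEG with $q$ calls. Starting from $u_1=w_t$, it sets
\begin{equation}\label{eq:meg}
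(\text{MEG}_q)\qquad u_{k+1}=u_k-\gamma v(u_k),\qquad
w_{t+1}=w_t-\sum_{k=1}^q h_kv(u_k)+m(w_t-w_{t-1}).
\end{equation}
This is GDM for $q=1$, and the usual MEG for $q=2$, $h_1=0$, $h_2=h$. For any fixed $\gamma\ne0$, the polynomial $Q(\lambda)=\lambda\sum_kh_k(1-\gamma\lambda)^{k-1}$ ranges over all real polynomials of degree at most $q$ that vanish at $0$. In the terminology of \citet{kim24}, $\sigma=(1+m-Q)/(2\sqrt m)$ is the \emph{link function} and $\sigma^{-1}([-1,1])$ is the \emph{robust region}. We allow $m<0$.

\medskip\noindent\textbf{Notation.}
On $\C^n$, $\|\cdot\|$ is the maximum norm. Segments and arcs have positive length. If $E$ is a finite union of disjoint closed arcs, the \emph{mass} of an arc is its share of the equilibrium measure of $E$, and $g_E$ is the Green function of $E$. The harmonic conjugate of $g_E$ increases by $2\pi$ times the mass around each arc. Hence a holomorphic function of modulus $e^{jg_E}$ exists on $\C\setminus E$ if and only if all masses are multiples of $1/j$.

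\subsection{Related Work}

\paragraph{Constructions.}
Single-call multistep methods are optimal on regions with a suitable rational exterior conformal map \citep{nv83,gutknecht89}; \citet{cowal25} give a recent application to higher-order momentum. \citet{elv89} combine polynomial transformations of the spectrum with such methods, and \citet{azizian20} use this idea for bilinear games. The optimality of \eqref{eq:meg} on its robust region is in substance contained in these works. \citet{sarlette14} studies extra memory on a single interval and finds that one memory slot is enough. \citet{goujaud22} ask which real spectra have an optimal cycle of step sizes. For real sets, polynomial preimages are described by the following classical result.

\begin{lemma}[see \citealp{totik01}]\label{lem:real}
A finite union $E\subset\R$ of disjoint compact intervals equals $\sigma^{-1}([-1,1])$ for a polynomial $\sigma$ of degree $j$ if and only if all its masses are multiples of $1/j$.
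\end{lemma}

The analogue for circular arcs comes from orthogonal polynomials with periodic reflection coefficients \citep{ps96}. These results supply optimal methods. Our subject is the converse, namely that no other method and no other shape can occur. To our knowledge this has not been established before.

\paragraph{Obstructions.}
The closest result in spirit is the theorem of \citet{fm84}. It restricts three-term recurrences that minimize the error at every step essentially to normal matrices with collinear eigenvalues. Coupled short recurrences also handle eigenvalues on a circle \citep{jr94}. We require only the optimal asymptotic rate, and lines and circles reappear, now up to polynomial preimages. Our study of the dominant characteristic root by the maximum principle follows the approach of \citet{jn81} to stability regions of explicit integrators. Reflection and L\"uroth's theorem were combined by \citet{ps20} to study unimodular points on curves, and we use them in the same way.

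\section{Optimal Methods via Characteristic Polynomials}\label{sec:main}

Let $M=\lim_tM_t$. The \emph{characteristic polynomial} of a method is
\begin{equation}\label{eq:chi}
\chi(z,\lambda)=\det(zI-M(\lambda))
=\det\begin{bmatrix}zI-\mathsf A&-\mathsf B\\-\lambda\mathsf C&I-\lambda\mathsf D\end{bmatrix},
\end{equation}
where we used $\det(I-\lambda\mathsf D)=1$. It is monic of degree $n$ in $z$. It has degree at most $q$ in $\lambda$, since $\lambda$ occurs in only $q$ rows. For $\text{MEG}_q$ it is $z^2-(1+m-Q(\lambda))z+m$. We will see that optimality determines one root of $\chi$.

\begin{definition}[Admissible order]\label{def:adm}
A \textbf{multiplier} of order $q\ge1$ is a holomorphic function $F_q$ on $\Omega$ with $|F_q|=e^{q(g-g(0))}$ and $F_q(0)=1$; there is at most one. The integer $q$ is \textbf{admissible} if $F_q$ exists and $p(F_q(\lambda),\lambda)\equiv0$ for some nonzero polynomial $p$ of degree at most $q$ in $\lambda$. In that case $p_q$ denotes the irreducible such polynomial.
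\end{definition}

For connected $\cS$, we have $F_q=(\Phi/\Phi(0))^q$, where $\Phi$ is the exterior conformal map. Lemma~\ref{lem:dominant} shows that $p_q$ can be scaled to be real and monic in $z$, and we scale it so.

\begin{theorem}[Canonical method]\label{thm:canonical}
A spectrum $\cS$ is attainable if and only if some order is admissible. In that case, let $q_\cS$ be the least admissible order and let $n_\cS=\deg_zp_{q_\cS}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item An optimal $(n,q)$-method exists if and only if $n\ge n_\cS$ and $q_\cS$ divides $q$. It can be taken stationary, with $\max_\cS\|P_t\|=O\big(t^{n_\cS-1}(\rho^\star)^{qt}\big)$.
\item Every optimal stationary $(n,q)$-method has $\chi(z,\lambda)=p_q(z,\lambda)\,c(z)$, with $c$ independent of $\lambda$. The roots of $p_q(\cdot,\lambda)$ are the $(q/q_\cS)$-th powers of those of $p_{q_\cS}(\cdot,\lambda)$.
\end{enumerate}
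\end{theorem}

\begin{remark}
Extrapolation cannot replace memory, and every amount of memory is needed somewhere. Let $n\ge2$ and $0<\varepsilon<1/(n-1)$. The map $w\mapsto3+w+\varepsilon w^{1-n}$ is injective on $|w|\ge1$. Let $\cS$ be the complement of the image of $|w|>1$. Then $F_1$ is a constant multiple of $w$, and $w^n+(3-\lambda)w^{n-1}+\varepsilon$ is irreducible. So $q_\cS=1$ and $n_\cS=n$: no method with $n-1$ stored points is optimal, however many calls it makes.
\end{remark}

\subsection{Two Families of Thin Spectra}

The sets in the remark are \emph{solid}, meaning equal to the closure of their interior. The models of \citet{kim24} are not solid, and neither is a region with a segment of real eigenvalues sticking out of it. For such sets the memory hierarchy collapses.

\begin{theorem}[Rigidity]\label{thm:thin}
A spectrum $\cS$ that is not solid is attainable if and only if it has one of the following forms.
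\begin{itemize}[leftmargin=*]
\item \textbf{Line type:} $\cS=\sigma^{-1}([-1,1])$ for a complex polynomial $\sigma$.
\item \textbf{Circle type:} $\cS=W^{-1}(E)$ for a complex polynomial $W$, where $E$ is a finite union of disjoint proper closed arcs of the unit circle with rational masses.
\end{itemize}
In both cases $\cS$ has empty interior and $n_\cS=2$.
\end{theorem}

The proof is a counting argument. Divide the roots of $p_q(\cdot,\lambda)$ by $(\rho^\star)^q$. The budget of $q$ calls allows at most one of them outside the unit circle. On a thin part of $\cS$, two roots lie on the circle. By reflection, every analytic continuation of this pair generically has one member on each side of the circle. Since continuation permutes all roots transitively, exactly half of the roots lie outside. So there are two roots.

\subsection{Spectra with a Straight or Circular Edge}

One edge of $\cS$, however short, is enough to identify the method.

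\begin{theorem}[Universality of MEG]\label{thm:edge}
Let $\cS$ be a spectrum.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose $\partial\cS$ contains a line segment. An optimal $(n,q)$-method exists if and only if $n\ge2$ and $\cS=\sigma^{-1}([-1,1])$ for a polynomial $\sigma$ of degree $q$. In that case, let $J_0=\sigma(0)+\sqrt{\sigma(0)^2-1}$, with the root chosen so that $|J_0|>1$. Then
\begin{equation}\label{eq:params}
m=J_0^{-2}\qquad\text{and}\qquad Q(\lambda)=1+m-2\sigma(\lambda)/J_0
\end{equation}
are real, and $\text{MEG}_q$ with these parameters is optimal, with rate $|m|^{1/(2q)}$. Every optimal stationary $(n,q)$-method has the same characteristic polynomial, up to a factor independent of $\lambda$.
\item Suppose $\partial\cS$ contains an arc of a circle. If $\cS$ is attainable, then it is the disc bounded by that circle or a subset of that circle.
\end{enumerate}
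\end{theorem}

Strong monotonicity, Lipschitz continuity and cocoercivity each confine the eigenvalues to a half-plane or a disc. Since $\sigma^{-1}([-1,1])$ has empty interior, we obtain the following.

\begin{corollary}
If $\cS$ has nonempty interior and is a finite intersection of discs and half-planes, then it is attainable only if it is a disc. In particular, no finite-memory method is optimal on $\{\lambda:\mathfrak R(\lambda)\ge\mu,\ |\lambda|\le L\}$ for $0<\mu<L$.
\end{corollary}

\section{Polygonal Spectra and Their Optimal Parameters}\label{sec:polygonal}

Call $\cS$ \emph{polygonal} if it is a finite union of segments and filled polygons.

\begin{theorem}[Complete list]\label{thm:polygonal}
A polygonal spectrum admits an optimal method with $q$ calls per iteration if and only if
\[
\cS=\{\lambda:\ \omega(\lambda-c)^k\in E\},\qquad q=kj,
\]
where $c\in\R$, $\omega\in\{1,i\}$, $k$ and $j$ are positive integers, and $E\subset\R$ is a finite union of intervals whose masses are multiples of $1/j$. For $q=2$ these are: a horizontal or vertical segment, two real intervals of equal length, a centered cross, two conjugate vertical segments, and a diagonal cross $\{c+se^{\pm i\pi/4}:-b\le s\le b\}$.
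\end{theorem}

We now go through the three models of \citet{kim24} in full generality, and then the fourth shape.

\paragraph{Case 1: two real intervals.}
Let $\cS=[\mu_1,L_1]\cup[\mu_2,L_2]$ with $L_1<\mu_2$, and let $\theta$ be the mass of the first interval. Equal lengths correspond to $\theta=1/2$. The classical link between polynomial preimages and torsion points, which goes back to Abel, gives an absolute bound on the number of useful extrapolations.

\begin{proposition}\label{prop:two}
This spectrum is attainable if and only if $\theta$ is rational, and $q_\cS$ is then the denominator of $\theta$. If the four endpoints are rational, then either $q_\cS\in\{2,3,4,6,8\}$ or no finite-memory method is optimal.
\end{proposition}

\paragraph{Case 2: cross-shaped spectrum.}
Let $\cS=[\mu,L]\cup[c-ib,c+ib]$ with $\mu<L$ and $b>0$. If $\cS=\sigma^{-1}([-1,1])$, then $\sigma$ is real on the line $\mathfrak R(\lambda)=c$, so $\cS$ is symmetric about that line. Hence $\cS$ is attainable if and only if $c=(\mu+L)/2$. Any displacement of the bar rules out every finite-memory method.

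\paragraph{Case 3: shifted imaginary spectrum.}
The set $[c+ia,c+ib]\cup[c-ia,c-ib]$ with $0<a<b$ is always attainable. Each segment has mass $1/2$, so $(n_\cS,q_\cS)=(2,2)$. Thus neither the momentum nor the second call can be traded for more of the other.

\paragraph{Case 4: diagonal cross.}
Let $\cS=\{c+se^{\pm i\pi/4}:-b\le s\le b\}$ with $b,c>0$. Here $\sigma=(\lambda-c)^2/(ib^2)$, and \eqref{eq:params} gives the usual MEG with
\[
h=\frac{4c}{c^2+\sqrt{c^4+b^4}},\qquad
\gamma=\frac1{2c},\qquad
m=-\bigg(\frac{b^2}{c^2+\sqrt{c^4+b^4}}\bigg)^2 .
\]
The rate is $|m|^{1/4}$. By the uniqueness in Theorem~\ref{thm:edge}, the negative sign of the momentum is forced.

\section{Comparison with Wider Classes of Methods}\label{sec:compare}

\paragraph{Parallel calls.}
Suppose an iteration makes any finite number of calls, grouped in $q$ rounds, where each query uses only answers from earlier rounds. Then $\mathsf D^q=0$ and $\deg P_t\le qt$, so \eqref{eq:rate} defines a rate \emph{per round}, which is still at least $\rho^\star$. The bound $\deg_\lambda\chi\le q$ is lost, but the conclusion survives.

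\begin{theorem}\label{thm:parallel}
Suppose $\partial\cS$ contains a line segment, and a stationary method with parallel calls has rate $\rho^\star$ per round. Then $\cS$ is of line type, so the sequential method \eqref{eq:meg} with a suitable number of calls has rate $\rho^\star$ per call.
\end{theorem}

\paragraph{Nearly optimal methods.}
Rates are often compared only to leading order as the spectrum approaches the origin. The failure of optimality remains visible at that order.

\begin{theorem}\label{thm:gap}
Suppose no $(n,q)$-method is optimal on $\cS$, and let $B>0$. There is $\delta>0$ such that, for every $s\in[-B,B]$ with $0\notin\cS+s$, every stationary $(n,q)$-method satisfies, on the spectrum $\cS+s$,
\[
\log(1/\rho)\le(1-\delta)\log(1/\rho^\star).
\]
\end{theorem}

The method may be retuned for each $s$. The constant $\delta$ depends on $\cS,n,q,B$ and comes from compactness; we do not estimate it.

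\paragraph{Methods outside the model.}
Convergence of the coefficients cannot be dropped from Definition~\ref{def:method}. The gradient method reaches $\rho^\star$ if its reciprocal step sizes are spread according to the equilibrium measure, for instance at Leja points \citep{reichel91}. Methods that treat the players differently are also outside the model, and they can beat $\rho^\star$ on min-max problems \citep{sa25}.

\section{Non-affine Vector Fields}

Let $v$ be continuously differentiable, with $v(w^\star)=0$ and $\mathrm{Sp}(\nabla v(w^\star))\subset\cS$. The stationary method constructed for Theorem~\ref{thm:canonical} is a fixed-point iteration. Its Jacobian at the solution is $M(\nabla v(w^\star))$, which has spectral radius at most $(\rho^\star)^q$. By the standard linearization theorem \citep{polyak87}, it converges locally at rate $\rho^\star+\varepsilon$ per call for every $\varepsilon>0$, without restarts. The impossibility results apply to any class of fields that contains the affine ones.

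\section{Conclusion}

We characterized the spectra on which a finite-memory method attains the optimal first-order rate. For spectra that are not solid, a second momentum term never makes a new shape attainable. For spectra with a straight edge, the attainable shapes are exactly the robust regions of MEG with several extrapolations. For solid spectra without a straight or circular edge, our answer is an algebraic criterion and not a geometric list.

\appendix

\section{Proofs for Section~\ref{sec:main}}

Throughout the appendix, $r=(\rho^\star)^q<1$, so that $|F_q|=re^{qg}$. We often use that $\cS$ has no isolated points.

\subsection{Lemmas on characteristic polynomials}

\begin{lemma}[One dominant root]\label{lem:dominant}
Let $q$ be admissible. Then $\deg_\lambda p_q=q$, and $p_q$ can be scaled to be real and monic in $z$. For every $|z|>r$, the polynomial $p_q(z,\cdot)$ has degree exactly $q$, and
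\begin{equation}\label{eq:dominant}
p_q(z,\lambda)=0\iff\lambda\in\Omega\ \text{ and }\ z=F_q(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The function $F_q$ has a pole of order $q$ at infinity, satisfies $|F_q|>r$, and has modulus tending to $r$ at $\partial\Omega$. It is therefore a proper map of degree $q$ from $\Omega\cup\{\infty\}$ onto $\{|z|>r\}\cup\{\infty\}$. Let $\lambda_1(z),\dots,\lambda_q(z)$ be the preimages of $z$, with multiplicity. They are distinct outside a discrete set of $z$, and they are roots of $p_q(z,\lambda)=\sum_{k\le q}b_k(z)\lambda^k$. By continuity,
\[
p_q(z,\lambda)=b_q(z)\prod_{j=1}^q(\lambda-\lambda_j(z))\qquad\text{for all }|z|>r.
\]
If $b_q(z_0)=0$ with $|z_0|>r$, then $z-z_0$ divides the irreducible polynomial $p_q$, which would make $F_q$ constant. This proves \eqref{eq:dominant} and the claims on the degree.

As $z\to\infty$, each $|\lambda_j(z)|$ is of exact order $|z|^{1/q}$. So $|b_0/b_q|$ is of exact order $|z|$, while $b_k/b_q=o(|z|)$ for $k\ge1$. Hence $\deg b_0>\deg b_k$ for $k\ge1$, and $p_q$ can be made monic in $z$. Finally, $\overline{F_q(\bar\lambda)}$ is also a multiplier, so it equals $F_q$. Conjugating the coefficients therefore leaves $p_q$ unchanged.
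\end{proof}

\begin{lemma}[Recognizing a multiplier]\label{lem:recognize}
Let $\chi(z,\lambda)$ be a polynomial, monic in $z$, and let $\kappa>0$. Suppose $\chi(\cdot,\lambda)$ has a root of modulus $\kappa e^{qg(\lambda)}$ for all $\lambda$ in a subset of $\Omega$ of positive area.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Some holomorphic germ $f$ continues along every path in $\Omega$, and all its continuations are roots of $\chi$ of modulus $\kappa e^{qg}$.
\item If $\deg_\lambda\chi\le q$, then $q$ is admissible, $f=f(0)F_q$, and $\chi(z,\lambda)=p_q(z/f(0),\lambda)\,c(z)$ for a polynomial $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Off a finite set, the distinct nonzero roots are locally holomorphic. So on some disc in $\Omega$ there is a holomorphic root $f$ with $\log|f|=\log\kappa+qg$ on a set of positive area. Both sides are harmonic, so they agree on the disc. A local harmonic conjugate of $g$ continues along every path in $\Omega$, and hence so does $f$. This gives (a).

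Two continuations to the same point differ by a constant factor of modulus one. If $f$ were not single-valued, $\chi(\cdot,\lambda)$ would thus have two distinct roots of modulus $\kappa e^{qg(\lambda)}$ at every $\lambda\in\Omega$. Jensen's formula would then give, as $\lambda\to\infty$,
\[
2q\log|\lambda|-O(1)\le\sum_{\chi(z,\lambda)=0}\log^+|z|
=\frac1{2\pi}\int_0^{2\pi}\log|\chi(e^{i\vartheta},\lambda)|\,d\vartheta
\le q\log|\lambda|+O(1),
\]
a contradiction. So $f/f(0)$ is the multiplier $F_q$, and $q$ is admissible. The irreducible polynomial $p_q(z/f(0),\lambda)$ divides $\chi$. It has degree $q$ in $\lambda$ by Lemma~\ref{lem:dominant}, so the cofactor does not depend on $\lambda$.
\end{proof}

\begin{lemma}[Active roots]\label{lem:active}
For a stationary method with rate $\rho$, there is a factor $\chi_0$ of $\chi$, monic in $z$, with $\chi_0(1,0)=0$ and the following properties. For all but finitely many $\lambda\in\C$, the number $\limsup_t\|P_t(\lambda)\|^{1/t}$ is the largest modulus of a root of $\chi_0(\cdot,\lambda)$. For all $\lambda\in\cS$, every root has modulus at most $\rho^q$. The same holds with parallel calls.
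\end{lemma}

\begin{proof}
Let $M_t=M$ for $t>t_0$. Let $\chi_0$ be the monic polynomial of least degree $k$ over $\C(\lambda)$ with $\chi_0(M)P_{t_0}=0$. It divides $\chi$, so its coefficients are polynomials by Gauss's lemma. Since $P_{t_0}(0)=\mathbf 1=M(0)\mathbf 1$, we have $\chi_0(1,0)=0$. The vectors $P_{t_0},\dots,M^{k-1}P_{t_0}$ are independent for all but finitely many $\lambda$. For those $\lambda$, $\chi_0(\cdot,\lambda)$ is the minimal polynomial of $P_{t_0}(\lambda)$ under $M(\lambda)$, which gives the growth rate. The bound on $\cS$ follows, using continuity of the roots at the exceptional points.
\end{proof}

\begin{lemma}[Realization]\label{lem:realize}
Let $p=z^n-\sum_{j=1}^na_j(\lambda)z^{n-j}$ be real, with $\deg a_j\le q$, $p(1,0)=0$ and $\deg p(1,\cdot)=q$. Then some stationary $(n,q)$-method has the companion matrix of $p$ as its matrix $M_t$ for all $t$.
\end{lemma}

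\begin{proof}
We store $w_t,\dots,w_{t+1-n}$, write $e_t=w_t-w^\star$, and implement $e_{t+1}=\sum_ja_j(A)e_{t+1-j}$ by Horner's rule. For a real shift $\beta$, expand $a_j(\lambda)=\sum_ka_{jk}(\lambda-\beta)^k$. Put $y_{q+1}=0$ and $s_{q+1}=0$, and for $k=q,\dots,0$ set
\[
y_k=(A-\beta I)y_{k+1}+\sum_ja_{jk}e_{t+1-j},\qquad
s_k=-\beta s_{k+1}+\sum_ja_{jk}.
\]
Then $y_0=e_{t+1}$. Let $a=\sum_ja_j=1-p(1,\cdot)$, with leading term $\alpha\lambda^q$. We have $s_k=\sum_{l\ge k}(-\beta)^{l-k}a^{(l)}(\beta)/l!$, so $s_0=a(0)=1$. For $1\le k\le q$, the coefficient of $\beta^{q-k}$ in $s_k$ is
\[
\alpha\sum_{l=k}^q(-1)^{l-k}\binom ql=\alpha\binom{q-1}{k-1}\ne0.
\]
Choose $\beta$ so that $s_1,\dots,s_q\ne0$. The points $u_k=w^\star+y_k/s_k$ satisfy
\[
s_ku_k=s_{k+1}\big(v(u_{k+1})-\beta u_{k+1}\big)+\sum_ja_{jk}w_{t+1-j},
\]
where the first term is absent for $k=q$. This has the form \eqref{eq:method}, with calls at $u_q,\dots,u_1$ in that order and $w_{t+1}=u_0$.
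\end{proof}

\subsection{Proof of Theorem~\ref{thm:canonical}}

\begin{proof}
\textbf{Necessity.} Consider an optimal $(n,q)$-method, and let $N_t=\max_\cS\|P_t\|$. The functions
\[
\varphi_t=\frac1{qt}\log\frac{\|P_t\|}{N_t}-g
\]
are subharmonic on $\Omega$, and nonpositive by the Bernstein--Walsh inequality. Since $\|P_t(0)\|=1$, optimality gives $\varphi_t(0)\to0$ and $N_t^{1/t}\to r$. By the submean inequality, $\varphi_t\to0$ in $L^1$ on a disc around $0$, and hence almost everywhere along a subsequence. Thus
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}\|P_t(\lambda)\|^{1/t}=re^{qg(\lambda)}
\qquad\text{for almost every $\lambda$ near $0$.}
\end{equation}
We use the Perron-type theorem of \citet{pituk02}: if $x_t=M_tx_{t-1}$ in $\C^n$ and $M_t\to M$, then either $x_t=0$ eventually, or $\|x_t\|^{1/t}$ converges to the modulus of an eigenvalue of $M$. By \eqref{eq:growth}, Lemma~\ref{lem:recognize} applies to $\chi$ with $\kappa=r$. So $q$ is admissible, $n\ge\deg_zp_q$, and
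\begin{equation}\label{eq:factor}
\chi(z,\lambda)=p_q(z/\omega,\lambda)\,c(z)\qquad\text{with }|\omega|=1.
\end{equation}

\textbf{Sufficiency.} Let $q$ be admissible and $n=\deg_zp_q$. Since $F_q(0)=1>r$, Lemma~\ref{lem:dominant} shows that $p_q$ satisfies the hypotheses of Lemma~\ref{lem:realize}. On $\cS$, the companion matrix is bounded and has spectral radius at most $r$, by \eqref{eq:dominant}. Schur triangularization gives $\|M(\lambda)^t\mathbf 1\|=O(t^{n-1}r^t)$ uniformly on $\cS$. Additional stored points can be copies of $x^1$.

\textbf{Multiples.} Let $q$ be admissible, let $z_j(\lambda)$ be the roots of $p_q$, and let $\tilde p=\prod_j(z-z_j^k)$. We have $\tilde p(z^k,\lambda)=\pm\prod_{\eta^k=1}p_q(\eta z,\lambda)$, so $\tilde p$ is a polynomial of degree $kq$ in $\lambda$. It annihilates $F_q^k=F_{kq}$. Hence $kq$ is admissible, and $\tilde p/p_{kq}$ does not depend on $\lambda$. No $z_j$ is locally constant, because $p_q$ is irreducible. So $p_{kq}=\tilde p$. Applying this to two admissible orders $q,q'$ and their product shows that $\deg_zp_q=\deg_zp_{q'}$.

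\textbf{Common divisors.} By this equality of degrees, the fields $\C(\lambda,F_q)$ and $\C(\lambda,F_{q'})$ both equal their subfield $\mathbb K=\C(\lambda,F_{qq'})$. Write $e=\gcd(q,q')=aq+bq'$ with integers $a,b$. Then $F_e=F_q^aF_{q'}^b\in\mathbb K$ is a multiplier of order $e$, and $F_e^{q/e}=F_q$. We have $[\mathbb K:\C(F_q)]=\deg_\lambda p_q=q$ and $[\C(F_e):\C(F_q)]=q/e$. So $[\mathbb K:\C(F_e)]=e$, and $e$ is admissible. The admissible orders are therefore exactly the multiples of $q_\cS$. This proves (i).

\textbf{Uniqueness.} For a stationary optimal method, take $\chi_0$ from Lemma~\ref{lem:active}. Its $\lambda$-independent factors have roots of modulus at most $r<1$. Since $\chi_0(1,0)=0$, \eqref{eq:factor} forces $p_q(1/\omega,0)=0$. By \eqref{eq:dominant}, $1/\omega=F_q(0)=1$. This proves (ii).
\end{proof}

\subsection{Lemmas on reflection}

\begin{lemma}\label{lem:reflect}
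Let $R_1,R_2$ be reflections in lines or circles $\ell_1,\ell_2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $H(a,b)$ be an irreducible polynomial with infinitely many zeros in $\ell_1\times\ell_2$. If $H(a,b)=0$ and $R_1a,R_2b$ are finite, then $H(R_1a,R_2b)=0$.
\item If a nonconstant polynomial $f$ has modulus one at infinitely many points of $\ell_1$, then $\ell_1$ is a circle, with center $c$ say, and $f$ is a constant times a power of $\lambda-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\overline{H(R_1a,R_2b)}$ is rational in $(a,b)$. Its numerator shares infinitely many zeros with $H$, so it is divisible by $H$, by B\'ezout's theorem. This gives (a). In (b), the rational function $f(\lambda)\overline{f(R_1\lambda)}$ is identically one. So $f$ can vanish only where $R_1\lambda=\infty$.
\end{proof}

\begin{lemma}\label{lem:luroth}
Suppose $\cS$ has a multiplier of some order $N$, and $\cS=\{\lambda:(a_1(\lambda),\dots,a_k(\lambda))\in T\}$ for polynomials $a_j$ and a semialgebraic set $T$. Suppose each $\overline{a_j}$ agrees on $\cS$ with an element of the field $\C(a_1,\dots,a_k)$. Then the $a_j$ are polynomials in a common polynomial $W$, and $\cS=W^{-1}(E)$. Here $E$ is a finite union of disjoint real intervals, or of disjoint proper arcs of the unit circle, with rational masses.
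\end{lemma}

\begin{proof}
A subfield of $\C(\lambda)$ that contains $\C$ and a nonconstant polynomial is generated by a polynomial. This is the polynomial form of L\"uroth's theorem \citep[Chapter~1]{schinzel00}. So $\C(a_1,\dots,a_k)=\C(W)$ and $a_j=\alpha_j\circ W$. Each $\alpha_j$ is a polynomial, since $a_j$ has no finite pole. Hence $\cS=W^{-1}(E)$, where $E=W(\cS)$ is compact and semialgebraic and has no isolated points.

As $W$ is a rational function of the $a_j$, the hypothesis gives a rational function $\psi$ with $\bar w=\psi(w)$ for all but finitely many $w\in E$. Put $R(w)=\overline{\psi(w)}$. The rational map $R\circ R$ fixes infinitely many points, so it is the identity. Thus $R$ is an anti-M\"obius involution with fixed points, that is, a reflection. After an affine change of $W$, the set $E$ lies on $\R$ or on the unit circle, so it is a finite union of arcs. It is not the whole circle, because $\C\setminus E=W(\Omega)$ is connected.

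Finally, $g=g_E\circ W/\deg W$. The product $\prod_{W(\lambda)=w}F_N(\lambda)$ is holomorphic on $\C\setminus E$, and its modulus is a constant times $e^{Ng_E(w)}$. So the masses are multiples of $1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thin}}

In this proof and the next, given an admissible $q$, the \emph{roots at $\lambda$} are the solutions $\zeta$ of $p_q(r\zeta,\lambda)=0$. Let $n=n_\cS$. There is a finite set $\Sigma$ off which the $n$ roots are distinct, nonzero and locally holomorphic. They are nonconstant, so the set of $\lambda$ with no root on the unit circle is dense. By \eqref{eq:dominant},
\begin{equation}\label{eq:one}
\text{exactly one root has $|\zeta|>1$ if $\lambda\in\Omega$, and none does if $\lambda\in\cS$.}
\end{equation}

\begin{proof}
Suppose $\cS$ is attainable and not solid, and fix an admissible $q$.

\textbf{Step 1: two roots on the unit circle.} Choose an open disc $U$ that meets $\cS$, misses the interior of $\cS$, and has closure disjoint from $\Sigma$. At $\lambda\in\cS\cap U$ all roots lie in the closed unit disc. Suppose at most one of them lies on the circle. By the open mapping theorem, all roots then lie in the open unit disc on some nonempty open subset of $U$. That subset lies in $\cS$ by \eqref{eq:one}, a contradiction. Since $\cS\cap U$ is infinite, there are two distinct holomorphic roots $\zeta_1,\zeta_2$ on $U$ with $|\zeta_1|=|\zeta_2|=1$ at infinitely many points.

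\textbf{Step 2: the pair straddles the circle.} Let $\mathcal C$ be the set of triples $(\lambda,a,b)$ obtained by continuing $(\zeta_1,\zeta_2)$ along paths in $\C\setminus\Sigma$. This is an irreducible algebraic curve with finitely many points removed. Its projection to $(a,b)$ is nonconstant, so it covers all but finitely many points of an irreducible plane curve $\Gamma$.

On $\mathcal C$, the numbers $a$ and $b$ are distinct roots at the same $\lambda$. By \eqref{eq:one}, they are not both outside the closed unit disc. As $\Gamma$ has no isolated points, it avoids the open set $\{|a|>1,\ |b|>1\}$. By Step 1, and since $\zeta_1$ takes each value finitely often, $\Gamma$ has infinitely many points with $|a|=|b|=1$. By Lemma~\ref{lem:reflect}(a), $\Gamma$ therefore also avoids $\{0<|a|<1,\ 0<|b|<1\}$.

\textbf{Step 3: counting.} Fix $\lambda\notin\Sigma$ with no root on the unit circle. Form a directed graph on the $n$ roots at $\lambda$, with an edge $(a,b)$ whenever $(\lambda,a,b)\in\mathcal C$. It has $e\ge1$ edges and no loops. Continuation along closed paths acts by automorphisms of this graph. The action is transitive on vertices, because $p_q$ is irreducible. So every vertex meets exactly $2e/n$ edges.

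By Step 2, every edge has an endpoint outside the unit circle. By \eqref{eq:one}, it follows that $\lambda\in\Omega$ and that a single vertex meets all $e$ edges. Hence $2e/n=e$, and $n=2$. Such points $\lambda$ are dense in $\C$, so $\cS$ has empty interior.

\textbf{Step 4: the two families.} Write $r^{-2}p_q(r\zeta,\lambda)=\zeta^2-\Delta(\lambda)\zeta+D(\lambda)$. The argument of Step 1 now applies at every point of $\cS\setminus\Sigma$. So both roots have modulus one there, and by continuity on all of $\cS$. Together with \eqref{eq:one}, this gives
\begin{equation}\label{eq:shape}
\cS=\{\lambda:\text{both roots have modulus one}\}
=\{\lambda:\ |D|=1,\ \Delta^2/D\in[0,4]\}.
\end{equation}
If $D$ is constant, then $\cS=\sigma^{-1}([-1,1])$ with $\sigma=\Delta/(2\sqrt D)$, and $\deg\sigma=\deg_\lambda p_q=q$. Suppose $D$ is not constant. On $\cS$ we have $\bar D=1/D$ and $\bar\Delta=\Delta/D$, so Lemma~\ref{lem:luroth} applies to $(\Delta,D)$. It gives $\cS=W^{-1}(E)$ and $D=\alpha\circ W$, with $\alpha$ nonconstant and $|\alpha|=1$ on $E$. By Lemma~\ref{lem:reflect}(b), $E$ is not contained in a line. So $\cS$ is of circle type.

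\textbf{Converse, line type.} Let $q=\deg\sigma$. On $\Omega$, let $J=\sigma+\sqrt{\sigma^2-1}$ be the branch with $|J|>1$. Then $\log|J|=qg$, so $F_q=J/J(0)$. Since $J^2-2\sigma J+1=0$, the order $q$ is admissible.

\textbf{Converse, circle type.} Let all masses be multiples of $1/j$, and let $G$ be holomorphic on $\C\setminus E$ with $|G|=e^{jg_E}$. The function $w^j\overline{G(1/\bar w)}$ extends holomorphically to $0$ and has no zeros in $\C\setminus E$. Like $G$, it has a pole of order $j$ at infinity and modulus tending to one at $E$. By the maximum principle it equals $\eta G$ for a constant $|\eta|=1$. Hence the boundary values of $G$ on the two sides of each arc satisfy $G_+G_-=w^j/\eta$.

It follows that $V=G+w^j/(\eta G)$ is continuous across the open arcs and bounded near their endpoints. So $V$ is entire, and it is a polynomial of degree $j$. We have $G^2-VG+w^j/\eta=0$. Substituting $w=W(\lambda)$ shows that $q=j\deg W$ is admissible.
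\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

\begin{proof}
Let $q$ be admissible. Let $\ell$ be the line or circle in question, and $R$ the reflection in $\ell$. At each point of $\partial\cS$ some root has modulus one, being a limit of values of $F_q/r$. By Lemma~\ref{lem:reflect}(a), if $\zeta\ne0$ is a root at $\lambda$ and $R\lambda$ is finite, then $1/\bar\zeta$ is a root at $R\lambda$.

Suppose $\cS$ has interior points. Choose one, $\lambda\notin\Sigma$, with $R\lambda$ finite and no root on the unit circle. Its $n$ distinct roots lie in the punctured open unit disc. So $n$ distinct roots at $R\lambda$ lie outside the closed disc, and $n=1$ by \eqref{eq:one}. The single root is a polynomial $f$, with $\cS=\{|f|\le1\}$ and $|f|=1$ on $\partial\cS$. By Lemma~\ref{lem:reflect}(b), $\ell$ is a circle and $\cS$ is its disc.

Suppose $\cS$ has empty interior. Then $n=2$ and \eqref{eq:shape} holds. If $\ell$ is a line, $D$ is constant by Lemma~\ref{lem:reflect}(b), so $\cS=\sigma^{-1}([-1,1])$ with $\deg\sigma=q$. If $\ell$ is a circle, $D$ cannot be constant: otherwise $\sigma$ would be real on an arc of $\ell$, hence on all of $\ell$, and hence constant. Lemma~\ref{lem:reflect}(b) then gives $\cS\subset\{|D|=1\}=\ell$. This proves (ii) and the necessity in (i).

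Conversely, let $\cS=\sigma^{-1}([-1,1])$ with $\deg\sigma=q$. We saw that $F_q=J/J_0$, which is a root of
\[
z^2-(2\sigma/J_0)z+J_0^{-2}=z^2-(1+m-Q)z+m .
\]
Since $n_\cS=2$, this polynomial is $p_q$. So $m$ and $Q$ are real, and $p_q(1,0)=0$ gives $Q(0)=0$. The matrix of $\text{MEG}_q$ is the companion matrix of $p_q$. Hence the method is optimal, with rate $r^{1/q}=|J_0|^{-1/q}=|m|^{1/(2q)}$. Uniqueness is Theorem~\ref{thm:canonical}(ii).
\end{proof}

\section{Proofs for Section~\ref{sec:polygonal}}

\subsection{Proof of Theorem~\ref{thm:polygonal}}

\begin{proof}
The boundary of $\cS$ contains a segment. Sufficiency follows from Lemma~\ref{lem:real} and Theorem~\ref{thm:edge}. For necessity, Theorem~\ref{thm:edge} gives $\cS=\sigma^{-1}([-1,1])$ with $\deg\sigma=q$. So $\cS$ has empty interior and is a union of segments.

Let $c$ be the center of the smallest disc containing $\cS$; it is real. If a line carries a segment of $\cS$, then $\sigma$ is real on it, so its reflection $R$ satisfies $\sigma\circ R=\bar\sigma$. Thus $R$ preserves $\cS$ and fixes $c$. Products of two such reflections are rotations about $c$ that preserve $\sigma$. They generate a finite cyclic group, of order $k$ say. Then $\sigma$ is a polynomial in $(\lambda-c)^k$, and the angles between the lines are multiples of $\pi/k$.

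The map $(\lambda-c)^k$ therefore sends $\cS$ into one line through the origin. The image is infinite and symmetric under conjugation, so this line is $\R$ or $i\R$. Choose $\omega\in\{1,i\}$ so that $E=\{\omega(\lambda-c)^k:\lambda\in\cS\}$ is real, and write $\sigma=\sigma_0(\omega(\lambda-c)^k)$. Then $E=\sigma_0^{-1}([-1,1])$, and Lemma~\ref{lem:real} applies with $j=\deg\sigma_0=q/k$.

Now let $q=2$. If $(k,j)=(1,2)$, then $E$ has at most two components and is symmetric about the critical point of $\sigma_0$. This gives one segment, or two of equal length, on a horizontal or vertical line. If $(k,j)=(2,1)$, then $E$ is an interval. For $\omega=1$ we get the centered cross when $0$ is interior to $E$, and the previous shapes otherwise. For $\omega=i$, conjugation symmetry forces $E=-E$, which gives the diagonal cross.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
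By Theorem~\ref{thm:edge} and Lemma~\ref{lem:real}, $q$ is admissible exactly when $q\theta$ is an integer. This proves the first claim. Since $0<\theta<1$, it also gives $q:=q_\cS\ge2$.

Let $H$ be the monic quartic vanishing at the four endpoints, and let $X$ be the genus-one curve $y^2=H(\lambda)$, with points $\infty_\pm$ at infinity. At a zero of $\sigma^2-1$ of order $k$, exactly $k$ arcs of $\cS$ meet. So these zeros are simple at the endpoints and double elsewhere, and $\sigma^2-1=V^2H$ for a polynomial $V$. With suitable signs, $J=\sigma+Vy$ has divisor $q(\infty_--\infty_+)$ on $X$. The class of $\infty_--\infty_+$ thus has some order $e$ dividing $q$. A function with divisor $e(\infty_--\infty_+)$ is a constant times a $(q/e)$-th root of $J$, so it yields a multiplier of order $e$. Hence $e\theta$ is an integer, and $e=q$.

If the endpoints are rational, the Jacobian of $X$ is an elliptic curve over $\mathbb Q$. Its $2$-torsion is rational, and so is the class of $\infty_--\infty_+$. By the theorem of \citet{mazur77}, the rational torsion group of such a curve is $\mathbb Z/2\times\mathbb Z/2N$ with $N\le4$. Its nonzero elements have order $2,3,4,6$ or $8$.
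\end{proof}

\section{Proofs for Section~\ref{sec:compare}}

\subsection{Proof of Theorem~\ref{thm:parallel}}

\begin{proof}
The derivation of \eqref{eq:growth} used only optimality, $P_t(0)=\mathbf 1$ and $\deg P_t\le qt$. So Lemmas~\ref{lem:active} and~\ref{lem:recognize}(a) give a root $f$ of $\chi_0$ that continues throughout $\Omega$ with modulus $re^{qg}$. Its branches are finitely many and differ by constant factors, which must therefore be roots of unity. Hence a power of $f$ is single-valued, and $\cS$ has a multiplier.

Take the monic irreducible factor of $\chi_0$ that $f$ satisfies, substitute $z=r\zeta$, and rescale it to $\sum_{j=0}^ka_j(\lambda)\zeta^{k-j}$ with $a_0=1$. This polynomial has a root outside the closed unit disc at each point of $\Omega$. By Lemma~\ref{lem:active}, it has none on $\cS$. So it has a root of modulus one at each point of $\partial\cS$.

Let $R$ be the reflection in the line carrying the segment. By Lemma~\ref{lem:reflect}(a), for all but finitely many $\lambda$, the roots at $R\lambda$ are the images under $\zeta\mapsto1/\bar\zeta$ of the roots at $\lambda$. Thus $a_k(\lambda)\overline{a_k(R\lambda)}\equiv1$. Both factors are polynomials, so $a_k$ is a constant of modulus one. It follows that $\cS$ is exactly the set where all roots have modulus one, and that $\overline{a_j}=a_{k-j}/a_k$ there.

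Lemma~\ref{lem:luroth} now gives $\cS=W^{-1}(E)$ with rational masses. The set $E$ is not on the unit circle, since $|W|$ cannot equal one on a segment, by Lemma~\ref{lem:reflect}(b). So $E$ is real, and Lemma~\ref{lem:real} gives $E=\sigma_0^{-1}([-1,1])$. Take $\sigma=\sigma_0\circ W$ and apply Theorem~\ref{thm:edge}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Let $\mathcal P$ be the set of polynomials $p(\zeta,\lambda)$, monic of degree $n$ in $\zeta$ and of degree at most $q$ in $\lambda$, whose roots lie in the closed unit disc for all $\lambda\in\cS$. Their coefficients are polynomials of bounded degree that are uniformly bounded on the infinite set $\cS$. So $\mathcal P$ is compact. Define
\[
\varphi_p(\lambda)=\frac1q\log^+\max\{|\zeta|:p(\zeta,\lambda)=0\}.
\]
This function is jointly continuous in $(p,\lambda)$. It is subharmonic in $\lambda$, because the logarithm of the spectral radius of a holomorphic matrix is subharmonic \citep[Section~6.4]{ransford95}. It vanishes on $\cS$ and is at most $\log|\lambda|+O(1)$ at infinity, so $\varphi_p\le g$.

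Equality at one point of $\Omega$ would give equality on all of $\Omega$. Lemma~\ref{lem:recognize}(b) would then make $q$ admissible with $\deg_zp_q\le n$, so an optimal $(n,q)$-method would exist. Hence $\varphi_p<g$ on $\Omega$. Take a circle enclosing $\cS$ and $[-B,B]$. By compactness, there is $\delta\in(0,1)$ with $\varphi_p\le(1-\delta)g$ on this circle for all $p\in\mathcal P$. Both sides vanish on $\cS$, so the maximum principle extends the inequality to the inside of the circle.

Now consider a stationary $(n,q)$-method with rate $\rho<1$ on $\cS+s$; for $\rho\ge1$ there is nothing to prove. Take $\chi_0$ from Lemma~\ref{lem:active}. The polynomial $\chi_0(\rho^q\zeta,\lambda+s)$, made monic and multiplied by a power of $\zeta$, belongs to $\mathcal P$. At $\lambda=-s$ it has the root $\rho^{-q}$. Therefore $\log(1/\rho)\le(1-\delta)g(-s)$. Since the optimal rate on $\cS+s$ is $e^{-g(-s)}$, the theorem follows.
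\end{proof}

\end{document}
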